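# Few Parents, Long Memory: The Context Length Needed for Feature Selection in Induction Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sheen, Wang and Yang (2024) prove that a two-layer transformer trained on $n$-gram Markov chains selects the set of lags that maximizes a modified $\chi^2$-mutual information. Their guarantee requires contexts exponentially long in the largest lag $r$, even when each token has only a few parents. We ask whether this requirement is necessary, and show that it nearly is. We construct one strictly positive transition kernel with 37 parents and, for every large $r$, a placement of these parents at lags at most $r$. The resulting stationary chain contains a fair bit whose autocorrelation stays at least $1/2$ for $\exp(r^{1-o(1)})$ tokens. Every fixed positive kernel mixes in $\exp(O(r))$ tokens, so the exponent is optimal up to the $o(1)$. We then give stationary data, with a constant number of parents and a constant information gap, on which gradient flow selects a lag of zero modified $\chi^2$-mutual information at every context length from $O(r)$ to $\exp(r^{1-o(1)})$. The main ingredient is a noisy clock with boundedly many parents that ticks very rarely and recovers quickly from every state.

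## 1 Introduction

Markov chains are a standard testbed for the theory of in-context learning (ICL). In the model of Chen et al. (2024), each token depends on $n$ parents at lags $r_1<\dots<r_n$, and all transition probabilities are at least $\gamma$. The feed-forward layer of their transformer acts as a *selector*. Training drives it to the *information set* $\mathcal S^\star$, which maximizes a modified $\chi^2$-mutual information under the stationary law.

This conclusion is established for context lengths
$$L\gtrsim \Gamma^{-2}(1-\lambda)^{-1}\gamma^{-(r_n+2)},\tag{1}$$
where $\Gamma$ is the information gap and $1-\lambda$ is the spectral gap. The exponent in (1) is the largest lag, not the number of parents. This looks like an artifact of the proof. Over a vocabulary of size $d$, the kernel has only $d^n$ rows, and each row is used with probability at least $\gamma^n$ wherever the parents sit.

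We keep $n,d,\gamma$ fixed, let the lags grow, and ask three questions. (i) *How long can such a chain remember?* (ii) *Does the selector need exponentially long contexts to find $\mathcal S^\star$?* (iii) *What can it select on shorter ones?*

**Main Results.** For Question (i), the worst-case mixing time with lags at most $r$ is $\exp(r^{1-o(1)})$. A single kernel with 37 parents achieves this, and the long memory is present in the stationary chain itself (Theorem 3.1). For Question (ii), a context length linear in the mixing time suffices (Proposition 3.2), and $\exp(r^{1-o(1)})$ can be necessary (Theorem 3.3). For Question (iii), throughout the range $Cr\le L\le\exp(r^{1-o(1)})$, the selector can converge to a lag that is independent of the next token under the stationary law.

### 1.1 Related Works

**Induction Heads.** Nichani et al. (2024) analyze training with one parent per token, and Chen et al. (2024) allow several. Later work studies plateaus at sub-$n$-gram predictors (Varre et al., 2025), other information criteria (Cheng et al., 2025), and smoothing (D'Angelo et al., 2026). We know of no earlier lower bound on the context length at which a stationary information criterion describes training. Prediction of Markov chains without a spectral gap is a different problem, studied by Han et al. (2021).

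**Noisy Memories.** Winding a torus into a helix turns a probabilistic cellular automaton of volume $V$ into a chain with few parents and $r\approx V$. The classical memory times are exponential in $V^{1/2}$ for the rule of Toom (1980), and in $V^{1-1/k}$ for the low-temperature Ising model in dimension $k$ (Thomas, 1989). They suggest an exponent below one for each fixed $n$. Other memories appear in Gács (2001), Lake and Ro (2025), and Stahl and Lake (2026). We know of no published fixed rule with stationary correlation time $\exp(V^{1-o(1)})$. Our construction uses the freedom to put the lags at very different scales.

Several of our tools are borrowed. We use Toom's majority rule. Voting during a computation and decomposing noise into sparse islands come from Gács and Reif (1988), and our island count follows Durand et al. (2012). We use the voter-model duality of Holley and Liggett (1975). Obtaining mean-field behavior by separating time scales goes back at least to De Masi et al. (1986). We prove the forms of these tools that we need. The clock of Proposition A.3 appears to be new.

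**Roadmap.** Section 2 gives the setup, Section 3 the results and the construction, and Section 4 a proof sketch. Complete proofs are in the appendices.

**Notation.** Signs are $\pm1$, and $\mathrm{maj}$ is the majority of three signs. A quantity is *negligible* if it is $O(r^{-A})$ for every fixed $A$. Throughout, $r$ is sufficiently large.

## 2 Problem Setup: Markov Chains with Few, Distant Parents

### 2.1 $n$-Gram Markov Chains

Tokens lie in a vocabulary $\mathcal X$ of size $d$. A kernel $\pi\ge\gamma>0$ is drawn from a prior, and
$$x_l\sim\pi(\cdot\mid x_{l-r_1},\dots,x_{l-r_n}),\qquad r_1<\dots<r_n\le r.$$
The last $r$ tokens form a Markov chain. Let $t_{\rm mix}$ be the first time at which its laws from any two initial states are within total variation $1/2$. Two copies can be made to agree after $r$ steps with probability at least $\gamma^r$, so
$$t_{\rm mix}\le r\lceil\gamma^{-r}\rceil.\tag{2}$$

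Let $\mu$ be the stationary law and $X_{\mathcal S}=(x_{-i})_{i\in\mathcal S}$. The modified $\chi^2$-mutual information of Chen et al. can be written as
$$\tilde I(\mathcal S)=\mathbb E_\pi\,\mathbb E_\mu\big[\mu(X_{\mathcal S}\mid x_0)-\mu(X_{\mathcal S})\big].\tag{3}$$
Fix a window $M>r$ and a degree $D\ge1$. The information set $\mathcal S^\star$ maximizes (3) over $\mathcal S\subseteq[M]$ with $|\mathcal S|\le D$. The gap $\Gamma$ is its margin over the second-best set.

### 2.2 The Transformer and Its Selector

We use the model of Chen et al. with $M$ heads and one-hot tokens. Head $i$ computes $v_l^{(i)}=\sum_{j=1}^M\sigma^{(i)}_jx_{l-j}$, where $\sigma^{(i)}$ is a probability vector. The feed-forward layer has weights $c_{\mathcal S}$ for $|\mathcal S|\le D$. Put
$$C_D=\sum_{\mathcal S}c_{\mathcal S}^2,\qquad p_{\mathcal S}=\frac{c_{\mathcal S}^2}{C_D},\qquad K_{\mathcal S,l}=\prod_{i\in\mathcal S}\langle v_l^{(i)},v_{L+1}^{(i)}\rangle.$$
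The output is $\hat x=\sum_{l=M+1}^LA_lx_l$, with softmax weights $A_l\propto\exp(a\sum_{\mathcal S}p_{\mathcal S}K_{\mathcal S,l})$. The loss is $-\mathbb E\log(\tau+\varepsilon)$, where $\tau=\langle\hat x,x_{L+1}\rangle$ and $\varepsilon=L^{-1/2}$.

Stage I of their training runs gradient flow on the $c_{\mathcal S}$ alone, and the later stages leave these weights frozen. We say that Stage I *selects* $\mathcal S$ if $p_{\mathcal S}(t)\to1$ exponentially fast.

An initialization is *$\theta$-accurate* if $0<a\le\theta$, every $\sigma_i^{(i)}\ge1-\theta$, and every $c_{\mathcal S}\ne0$. This is their regime of a small second-layer weight and nearly exact copying.

## 3 Theoretical Results

### 3.1 Nearly Exponential Memory with 37 Parents

**Theorem 3.1 (Long Memory).** *There is a strictly positive kernel with 37 parents on $\mathcal X=\{\pm1\}^{60}$ with the following property. For every large $r$, there are lags $r_1<\dots<r_{37}\le r$ such that one coordinate $y_l$ of the stationary chain satisfies*
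$$\mathbb E\,y_0=0,\qquad \mathbb E[y_0y_l]\ge\tfrac12\quad\text{for all }0\le l\le\exp\!\big(re^{-\sqrt{\log r}}\big).$$

Since $|\mathbb E[y_0y_l]|\le1/4$ at $l=3t_{\rm mix}$, the theorem and (2) give $\log t_{\rm mix}=r^{1-o(1)}$.

### 3.2 How Does the Chain Store Its Bit?

**Scales.** Let $f(B)=\exp(-2^{\sqrt{\log B}})$ and $\psi(x)=\lceil\exp(4(\log\log x)^2)\rceil$. Then $f(\psi(x))\le\exp(-(\log x)^{1.3})$. Define
$$B_1=\psi(r),\quad B_2=\psi(e^{B_1^6}),\quad B_3=\psi(e^{B_2^6}),\quad B_0=\psi(B_3),\quad B_4=\lceil e^{B_0^5}\rceil,$$
and put $\Delta=5B_4^3$ and $N=\lfloor r/\Delta\rfloor$. We have $\log B_3=O((\log\log r)^8)$ and $\log B_3\le B_0=(\log r)^{o(1)}$. It follows that
$$\begin{gathered}N=r\exp\!\big(-(\log r)^{o(1)}\big),\qquad B_0^4<B_1,\qquad f(B_0)=B_3^{-\omega(1)},\\ f(B_1)\text{ is negligible},\qquad f(B_{i+1})\le e^{-B_i^6}\quad(i=1,2,3).\end{gathered}\tag{4}$$

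**Registers and Gates.** A *register* is a residue class of positions modulo $N$. One *step* of a register is $N$ positions. For a scale $B$, let $s=(B^3,\,B^3+B,\,B^3+B^2+1)$. For a sign sequence $u$, define
$$\mathrm{vote}_B(u)_l=\operatorname*{maj}_{i\in[3]}u_{l-4Ns_i},\qquad F_B^+(u)_l=\operatorname*{maj}_{i\in[3]}\ \max_{j\in[3]}u_{l-N(3s_i+s_j)}.$$
Define $F_B^-$ with $\min$ in place of $\max$. Then $F_B^-\le\mathrm{vote}_B\le F_B^+$, and these gates look back fewer than $5B^3$ steps.

**Noise.** Each coordinate of each token is independently *marked* with probability $2\gamma_0$, where $\gamma_0$ is a small absolute constant. A marked coordinate is a fresh fair sign. An unmarked coordinate follows the rules below.

**Clocks.** A clock of scale $B$ consists of a *mode* $m$ and a *hand* $h$, with rules
$$m_l=\mathrm{vote}_{B_0}(m)_l,\qquad h_l=F_B^{m_l}(h)_l.$$
It *fires* at $l$ if $h_l\ne h_{l-N\Delta}$. Clocks of scales $B_1,B_2,B_3$ are called fast, medium and slow. Distinct clocks, including those in distinct registers, are independent.

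**Cells.** Each register has three buffer cells $u^1,u^2,u^3$ and a data cell $y$. If exactly one clock of a cell fires, the cell takes the source of that clock. Otherwise it takes its own vote. All votes of cells have scale $B_4$.

| Cell | Clocks | Source at position $l$ |
|---|---|---|
| $u^j$ | one fast clock | $\mathrm{vote}(u^j)_{l-1}$ |
| $u^j$ | one medium clock | $\mathrm{vote}(y)_l$ |
| $y$ | twenty slow clocks | $\mathrm{maj}_j\,\mathrm{vote}(u^j)_l$ |
| $y$ | two slow clocks | $+1$ and $-1$, respectively |

A token holds 28 clocks and 4 cells, hence 60 signs. It reads 3 positions for modes, 27 for hands, 1 for firing and 6 for cells. The order of these 37 lags is the same for all large $r$, so the kernel does not depend on $r$. Its entries are at least $\gamma_0^{60}$.

### 3.3 The Context Length Needed by the Selector

**Proposition 3.2 (Mixing Suffices).** *There is an absolute constant $C$ such that the following holds. Suppose that $\Gamma>0$, that every kernel in the prior has mixing time at most $t_{\rm mix}$, and that*
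$$\theta\le\frac{\Gamma}{CD},\qquad L\ge\frac{C(M+t_{\rm mix})}{\gamma^2\Gamma^2}.$$
*Then Stage I selects $\mathcal S^\star$ from every $\theta$-accurate initialization.*

This is the Stage I conclusion of Chen et al., expressed through the mixing time. We include it to match the following lower bound.

**Theorem 3.3 (Nearly Exponential Contexts Are Necessary).** *There are a strictly positive kernel with at most 153 parents and constants $C,\theta>0$ with the following property. For every large $r$, there are lags at most $r$ such that, for the stationary chain, $M=r+1$, any $D\ge1$ and any $\theta$-accurate initialization:*

1. *$\mathcal S^\star=\{r-1\}$, $\Gamma\ge1/(32d)$, and $\tilde I(\{r\})=0$.*
2. *Stage I selects $\{r\}$ whenever $Cr\le L\le\exp(re^{-\sqrt{\log r}})$.*
3. *Stage I selects $\{r-1\}$ whenever $L\ge e^{Cr}$.*

### 3.4 Further Discussion

**On Condition (1).** In Theorem 3.3, $n,d,\gamma$ are constants and $\Gamma$ is bounded below. So (1) cannot be replaced by any bound of the form $\exp(Cr^{1-c})$, even if $C$ and $c>0$ depend on all four parameters. Discarding a burn-in period does not help, because the data are already stationary.

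**On the Fast Regime.** Suppose that $n(1-d\gamma)<1$, which always holds for one parent. The usual coupling reduces the largest disagreement probability by this factor every $r$ tokens, so $t_{\rm mix}=O(r\log r)$. Long memory therefore requires several parents and small noise.

## 4 Proof Sketch

**Rare, Complete Ticks.** Majority voting lets a register hold a sign for a very long time. Its rare spontaneous reversals supply a slow rate, although the kernel has no vanishing parameter. The difficulty is that a register can become stuck half reversed, like a stripe on a torus. Such a clock would corrupt the cells that it controls.

The mode prevents this. From any state, either a stretch of mode $+$ makes the hand positive, or a stretch of mode $-$ makes it negative. We prove this by steering two backward paths until they meet.

**Uniform Samples.** The fast clocks run a voter model around the ring of $N$ registers. The medium clocks occasionally inject a data bit, which takes over the ring with probability $1/N$. Each ring of buffers therefore holds the data bit of a uniformly random register. A slow tick takes the majority of three such samples, so the data follow a mean-field majority dynamics.

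**The Stationary Law.** We count the data cells that are not certified to be positive, treating every doubtful event as harmful. This count follows a symmetric birth–death chain with very small relative error. Balancing probability flows identifies its stationary law up to a factor $1+o(1)$. The positive phase thus has mass $1/2-o(1)$ and lasts for $e^{\Omega(N)}$ tokens. By symmetry, so does the negative phase.

**The Selector.** We hide the slow bit by secret sharing, and let it decide whether another coordinate copies or negates its value at lag $r$. The two behaviors cancel under the stationary law. A context shorter than the memory sees only one of them.

## 5 Conclusion and Future Work

For a sufficiently large constant number of parents, the worst-case context length needed to select the information set is $\exp(r^{1-o(1)})$. The constants in our construction are very large, and we make no claim about typical kernels. We have not removed the $o(1)$ or minimized the number of parents. It would also be useful to know whether stationary long memory occurs with appreciable probability under Dirichlet priors.

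## Organization of the Appendix

Appendix A proves Theorem 3.1. Appendix B proves Proposition 3.2 and Theorem 3.3. Appendix C proves the auxiliary lemma on sparse noise.

## A Analysis of the Chain

We realize the stationary chain using independent marks and fresh signs at all positions in $\mathbb Z$. These determine the chain, because blocks of $r$ fully marked tokens occur arbitrarily far in the past.

### A.1 The Hull of the Noise

Fix a scale $B<N$, and let $w=\lfloor B/40\rfloor$. Give $\mathbb Z^4$ the sup norm, and map it onto the positions by
$$\chi(v)=N(v_1s_1+v_2s_2+v_3s_3)+v_4.$$
For $i\in[3]$, the *$i$-th group of predecessors* of $v$ is
$$\{v-3e_i-e_j-ce_4:\ j\in[3],\ c\in\mathcal C\}.$$
We use two versions. The *narrow* version has $\mathcal C=\{0\}$ and stays within a register. The *wide* version has $\mathcal C=\{0,1\}$. A *path* is a sequence in which each term is a predecessor of the one before. These notions pass to positions through $\chi$.

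The *closure* $[G]$ of a finite set $G\subset\mathbb Z^4$ is the smallest superset of $G$ that contains a point whenever it meets two of that point's groups. The *hull* of $E\subseteq\mathbb Z$ is
$$\mathcal H=\big\{\chi(v):\ v\in[\chi^{-1}(E)\cap\mathrm{Ball}(v,w)]\big\}.$$
The condition does not depend on the representative $v$. The hull contains $E$, and the narrow hull is contained in the wide hull.

A position is *exposed* if it or one of its predecessors lies in $\mathcal H$. A position $l$ is a *fault* if either of the following holds:

- $l\notin\mathcal H$, but two of its groups meet $\mathcal H$;
- some path of $w$ terms starting at $l$ has more than $w/50$ exposed terms.

Whether $l$ is in the hull, and whether it is a fault, depend only on $E\cap(l-NB^4,l]$. In the narrow version they depend only on the register of $l$.

A finite set is *$B$-spaced* if any two of its elements in the same register are at least $B$ steps apart. A random set $E$ is *$(\epsilon,B)$-sparse* if $\mathbb P(G\subseteq E)\le\epsilon^{|G|}$ for every $B$-spaced $G$.

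**Lemma A.1 (Sparse Noise).** *For every $\delta>0$ there is $\epsilon>0$ such that, for all large $B$, every $(\epsilon,B)$-sparse set satisfies, in both versions,*
$$\mathbb P(l\in\mathcal H)\le\delta,\qquad\mathbb P(l\text{ is a fault})\le f(B).$$

The proof is in Appendix C.

**Lemma A.2 (Persistence).** *Consider an interval of one register with no narrow fault, on which $F_B^-(u)\le u\le F_B^+(u)$ outside $E$. Every position of the interval outside the narrow hull $\mathcal H$ has a predecessor outside $\mathcal H$ with the same sign. In particular, if $u$ is constant outside $\mathcal H$ on the preceding $5B^3$ steps, it keeps that value outside $\mathcal H$ on the interval.*

*Proof.* Two groups contain the sign in question, and at most one group meets $\mathcal H$. The second claim follows by induction. ∎

### A.2 Analysis of a Clock

Here $t$ counts the steps of one register, and all hulls are narrow. Put $\eta=e^{-B_3^6}$.

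**Proposition A.3 (Clock).** *Fix $\delta>0$ and take $\gamma_0$ small enough. A clock of scale $B\in\{B_1,B_2,B_3\}$ has a stationary sign process $\varphi_t$, determined by the clock's marks and values up to $t$, with the properties below. Call $t$ an* error *if $h_t\ne\varphi_t$, and a* tick *if $\varphi_t\ne\varphi_{t-1}$.*

1. *Given the past up to $t$, the law of all errors and ticks from $t+B_4$ onward is within total variation $\eta$ of their unconditional law.*
2. *The probability of an error at $t$ is at most $\delta$.*
3. *The probability $q$ of a tick at $t$ satisfies $e^{-B^5}\le q\le f(B)$.*
4. *Given a tick at $t$, another tick occurs in $(t,t+r]$ with negligible probability.*

*Proof.* Let $R=5B^3$, $R_0=5B_0^3$ and $W=B^8$. Unless stated otherwise, the hull $\mathcal H$ and the faults are those of the marks of the hand, at scale $B$.

Call $t$ *safe* if, given the locations of these marks up to $t$, a fault in $(t,t+r]$ has probability at most $\sqrt{f(B)}$. This depends only on the last $B^4$ steps. By Markov's inequality it fails with negligible probability.

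Call $t$ *settled* if it is safe, $t\notin\mathcal H$, and $h$ is constant on $(t-R,t]\setminus\mathcal H$. Let $\varphi_t$ be the value of $h$ at the last settled time up to $t$.

**Rates.** Suppose that the hand is marked with sign $+$ for $R$ steps and then unmarked for $2B^4$ steps. It stays positive throughout. The final time is outside $\mathcal H$, and it is safe because a fault in the next $r$ steps has conditional probability at most $rf(B)$. That time is therefore settled, and in particular $\varphi$ is well defined.

Repeating this with sign $-$ forces a tick within $6B^4$ steps. The whole event has probability at least $\gamma_0^{6B^4}$, so $q\ge e^{-B^5}$.

By Lemma A.2, after a settled time we have $h=\varphi$ outside $\mathcal H$, and no tick, until the next fault. Consecutive ticks are thus separated by a fault, which gives $q\le f(B)$. Property 4 follows because every tick is safe.

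**Recovery from an Arbitrary State.** Let $\mathcal G$ be the event that $[W/3,2W]$ has no fault and that $2W$ is safe and outside $\mathcal H$. It depends only on the locations of the hand's marks in $(0,2W]$, and $\mathbb P(\mathcal G)\ge1/2$. We claim that, for any state at time 0 and any such locations in $\mathcal G$,
$$\mathbb P\big(h\text{ is constant on }(W-R,W]\setminus\mathcal H\big)\ge\gamma_0^{R_0}/2.\tag{5}$$

Consider two runs $(m^\pm,h^\pm)$ from this state. In the run labelled $\pm$, the mode is marked with sign $\pm$ on all of $(0,R_0]$. All other randomness is shared. By monotonicity, $h^-\le h^+$ at all times.

Let $\mathcal H_0$ be the scale-$B_0$ hull of the mode's marks after $R_0$. Membership in $\mathcal H_0$ has small probability and is independent at distances exceeding $B_0^4$. So $\mathcal H_0$ is itself sparse at scale $B$.

Apply Lemma A.1 to the mode's marks at scale $B_0$, and to $\mathcal H_0$ at scale $B$. With probability at least $1-Wf(B_0)-Wf(B)\ge1/2$, neither has a fault in $(0,W]$. In that case $m^\pm=\pm$ on $(0,W]\setminus\mathcal H_0$, and every path of $w$ terms starting in $(0,W]$ has at most $w/50$ terms in $\mathcal H_0$. Assume this event.

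Suppose that there are $t,t'\in(W-R,W]\setminus\mathcal H$ with
$$h_t^-=+,\qquad h_{t'}^+=-.\tag{6}$$
Since $\langle(B-1,-B,1),s\rangle=1$, we can write $t-t'=\langle v,s\rangle$, where $v\in\mathbb Z^3$ has coordinate sum zero and $\|v\|_1\le10B^4$.

We move $t$ and $t'$ repeatedly to predecessors outside $\mathcal H$, preserving (6) and updating $v$. Lemma A.2 always provides such a move. It preserves the coordinate sum of $v$ and increases $\|v\|_1$ by at most 8.

A better move exists when neither time is exposed or lies in $\mathcal H_0$. Then $h_t^-=F_B^-(h^-)_t=+$, so two groups of $t$ are entirely positive in $h^-$. Likewise, two groups of $t'$ are entirely negative in $h^+$. Some group index $i$ is common to both pairs. Choose $j,j'$ with $v_j>0>v_{j'}$, and move to $t-3s_i-s_j$ and $t'-3s_i-s_{j'}$. This decreases $\|v\|_1$ by 2.

Among any $w$ consecutive moves, the better move is unavailable at most $4w/50$ times. These $w$ moves therefore decrease $\|v\|_1$ by at least $1.2w$, unless $v$ reaches zero first. Hence $v=0$ within $11B^4$ moves, while both times still exceed $W/2$. Then $t=t'$, and (6) contradicts $h^-\le h^+$.

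So on $(W-R,W]\setminus\mathcal H$, either $h^-\equiv-$ or $h^+\equiv+$. Each forced start of the mode has probability $\gamma_0^{R_0}$ and is independent of the shared randomness. This proves (5).

**Coupling.** Take as the state the last $B^5$ values of $(m,h)$, the hand's mark locations in that period, and $\varphi$. This is a Markov chain. Negating $(m,h,\varphi)$ preserves its transition law, its errors and its ticks.

Start two copies from arbitrary states. Give their hands the same mark locations on $(0,2W]$, and run them otherwise independently until $W$. With probability at least $\gamma_0^{2R_0}/8$, the event $\mathcal G$ holds and both copies satisfy the event in (5). Negate the copies as necessary so that both constants are $+$, and use identical randomness afterward.

With probability at least $\gamma_0^{R_0}$, the mode is marked throughout $(W,W+R_0]$. The two modes then agree after $W$. By Lemma A.2, both hands are positive outside $\mathcal H$ until $2W$.

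A disagreement between the hands after $W$ requires a disagreeing predecessor. One in $(2W-B^5,2W]$ would therefore start a path of $w$ terms inside $\mathcal H$, which $\mathcal G$ excludes. Also, $2W$ is settled in both copies. Their states thus coincide up to negation.

This coupling succeeds with probability at least $\gamma_0^{3R_0}/8\ge e^{-B_0^4}$ in each period of length $2W$. Since $B_4e^{-B_0^4}\ge B_3^{20}$, repeating it proves Property 1.

The same argument shows that $(t-B_4,t]$ contains a settled time except with probability $\eta$. An error at $t$ therefore has probability at most $\mathbb P(t\in\mathcal H)+\eta+B_4f(B)$. This proves Property 2. ∎

Let $q_1,q_2,q_3$ be the fast, medium and slow tick probabilities. By (4), $q_1$ is negligible and
$$q_2\le q_1^{10},\qquad q_3\le q_2^{10},\qquad f(B_4)\le\eta\le q_3^{10}.\tag{7}$$

**Lemma A.4 (Independent Ticks).** *For fixed $A$, the ticks of a clock during at most $r^A/q$ steps are within negligible total variation of independent Bernoulli$(q)$ variables.*

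*Proof.* Use blocks of $b=\lceil q^{-1/2}\rceil$ steps, separated by gaps of $B_4$ steps. In either process, the gaps contain a tick with probability $O(r^AB_4\sqrt q)$. By Property 1, making the blocks independent costs $O(r^A\eta/\sqrt q)$. Both quantities are negligible.

Given a tick, Properties 1 and 4 make it negligibly likely that the next tick is within $b$ steps. By stationarity, the same holds for the previous tick. So a block has its only tick at a specified place with probability $q(1-\text{negligible})$. It has several ticks with probability $bq$ times a negligible quantity. The Bernoulli process satisfies the same estimates. Summing over the blocks proves the claim. ∎

### A.3 Analysis of the Buffers

Let $E$ be the set of positions $l$ at which a cell is marked, or at which some clock has an error at $l$ or $l-N\Delta$. This is a union of 57 sets. By Proposition A.3 and independence across registers, each is $(\epsilon',B_4)$-sparse, with $\epsilon'$ as small as we wish. By the pigeonhole principle, their union is $(57\epsilon'^{1/57},B_4)$-sparse.

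Fix $\gamma_0$ so that Lemma A.1 applies to $E$ with $\delta=1/64$. From now on, $\mathcal H\subseteq\mathcal H^*$ are the narrow and wide hulls of $E$ at scale $B_4$, and faults refer to $E$.

A clock is *open* at $l$ if $\varphi_l\ne\varphi_{l-N\Delta}$. An isolated tick opens it for exactly $\Delta$ steps. The *input* of a cell is the source of its open clock if exactly one is open, and its own vote otherwise. Outside $E$, every cell equals its input.

A cell is *good* at $l$ if it is positive at all positions of its register in $(l-N\Delta,l]\setminus\mathcal H^*$. It is *very good* if this holds with $\mathcal H$ in place of $\mathcal H^*$.

If $l\notin\mathcal H^*$ is not a wide fault, at most one of its groups meets $\mathcal H^*$. Every vote used at $l$ that comes from a good cell is then positive. This gives (a) and (b) below, and Lemma A.2 gives (c).

- **(a)** Without wide faults, a good cell stays good while its input is the vote of a good cell.
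- **(b)** Without wide faults, a cell becomes good after $\Delta$ consecutive steps of one of the following inputs: the constant $+1$, the vote of a good cell, or a majority of three votes of which two come from good cells.
- **(c)** A very good data cell stays very good while it has no open clock and its register has no narrow fault.
- **(d)** A good data cell is very good after $B_4^4$ steps with no open clock and no fault of either kind.

To see (d), suppose that a negative value lies outside $\mathcal H$ in the final window. By Lemma A.2 it starts a path of $w$ negative values. By (a) these all lie in $\mathcal H^*$, which makes a wide fault.

Put $T_1=\lceil N^4/q_1\rceil$ and $T_2=\lceil N^2/q_2\rceil$.

**Lemma A.5 (Sampling).** *For each $j\in[3]$ and position $l$, there is a variable $I_j(l)\in\mathbb Z_N\cup\{\perp\}$ determined by the ticks of the $u^j$-clocks in $[l-T_2,l+T_2]$. Its law is within negligible total variation of the uniform law on $\mathbb Z_N$.*

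*Suppose that $I_j(l)=b$, that this interval has no wide fault, and that data cell $b$ is good throughout $[l-T_2,l)$. Then all cells $u^j$ are good throughout $[l-1,l+N\Delta]$.*

*Proof.* Call a medium tick an *injection*. We require that the injections in the interval be more than $4T_1$ positions from one another, from $l-T_2$, and from $l$.

For each injection at $l'<l$, we make two further requirements. First, the fast ticks in $[l'-T_1,l'+2T_1]$ are more than $2N\Delta$ positions from one another, from $l'$, and from $l'+T_1$. Second, all lineages from $l'+T_1$ back to $l'$ end at the same register. A lineage moves backward in time, passing from register $b$ to $b-1$ at each fast tick of its current register $b$.

The injection *wins* if this common ancestor is its own register. Let $I_j(l)$ be the register of the last winning injection before $l$. Set $I_j(l)=\perp$ if there is none, or if a requirement fails.

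**Distribution.** By Lemma A.4, we may treat the injections as a Bernoulli process. Given well-separated injections, Property 1 and Lemma A.4 let us treat the fast ticks in their windows as independent Bernoulli processes. There are polynomially many windows, so the total error is negligible. The spacing requirements fail with negligible probability, by (7).

A geometric variable with parameter $q$ is within total variation $Nq$ of uniform modulo $N$. We may therefore treat the registers of successive ticks as independent and uniform.

The difference of two distinct lineages is then a simple random walk on $\mathbb Z_N$ that moves with probability $2/N$ per tick. It hits zero after at most $N^3/8$ ticks in expectation. So the first $\lfloor N^4/2\rfloor$ fast ticks after $l'$ already produce a common ancestor, and fit in the window, except with negligible probability. This ancestor is uniform by rotation symmetry.

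Up to negligible error, injections thus win independently with probability $1/N$, independently of their registers. One of the last $\lfloor N^2/2\rfloor$ wins except with negligible probability, and the register of the last winner is uniform.

**Correctness.** By (b), the last winning injection makes its buffer good. By (a) and (b), each isolated fast tick passes goodness from $b-1$ to $b$ and preserves it elsewhere. All cells $u^j$ are therefore good at the end of that injection's window.

They remain good until the next injection by (a), whatever the fast clocks do. A later injection can spoil only its own buffer. Since it does not win, the common ancestor in its window is a different, good buffer. So all cells $u^j$ are again good when that window ends. ∎

### A.4 The Stationary Law of the Data

*Proof of Theorem 3.1.* Choose a multiple $T$ of $N$ such that
$$\alpha:=22Tq_3\in[N^{-25},2N^{-25}].$$
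By (7), $T_2/T$ is negligible. *Epoch* $k$ is the interval $((k-1)T,kT]$. Its *core* omits $2T_2$ positions at each end. Let $\mathcal F_k$ be the history up to $kT$.

**Instructions.** Suppose that the core has exactly one slow tick, at $l$, and that no $I_j(l)$ equals $\perp$. The *instruction* of the epoch then consists of the register of $l$, the index of the ticking clock, and the three samples $I_j(l)$. Otherwise the instruction is idle.

By Property 1 and Lemmas A.4 and A.5, the law of the instruction given $\mathcal F_{k-1}$ is within total variation $O(\alpha^2)$ of the following law. With probability $\alpha$ it is uniform on $\mathbb Z_N\times[22]\times\mathbb Z_N^3$, and otherwise it is idle.

A register is *active* if it has a narrow fault in the epoch, or a slow tick in the epoch or the preceding $\Delta$ steps. Let $Y_k$ be the number of active registers. The epoch is *regular* in either of two cases:

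- $Y_k=0$;
- the instruction is not idle, its tick is the only slow tick in the epoch or the preceding $\Delta$ steps, and the epoch has no fault of either kind.

Given $\mathcal F_{k-2}$, registers are active independently, each with probability at most $2\alpha/N$. Hence $Y_k\ge i$ has conditional probability at most $(2\alpha)^i$. An irregular epoch has conditional probability $O(\alpha^2)$, since every cause other than two slow ticks is negligible. With $\Lambda=N^2$ and $Z_k=\Lambda^{Y_k}\mathbf 1\{k\text{ irregular}\}$, it follows that
$$\mathbb E[Z_k^2\mid\mathcal F_{k-2}]\le\beta,\qquad\beta=O(\Lambda^4\alpha^2).$$
Applying Cauchy–Schwarz to the odd and even factors gives
$$\mathbb E[Z_{k+2}\cdots Z_{k+1+t}\mid\mathcal F_k]\le\beta^{\max(1,t/2)}\qquad(t\ge1).\tag{8}$$
For $t=1$ we used $Z_k\le Z_k^2$.

**Suspect Registers.** We maintain a set $\mathcal U_k$ of suspect registers. In an irregular epoch, add all active registers to it. In a regular epoch, carry out the instruction. An idle instruction changes nothing. Otherwise, only the ticking register is updated. It is suspect afterward exactly when its source is $-1$, or its source is the majority and at least two samples lie in $\mathcal U_{k-1}$.

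This recursion is monotone. Starting it from the full set further and further in the past gives a decreasing limit. We use this limit, which is stationary and adapted.

Every register outside $\mathcal U_k$ has a very good data cell at $kT$. For an inactive register, this property is preserved by (c). For a register cleared by an instruction, it follows from Lemma A.5, then (b), (d) and (c).

**Balance of Flows.** Let $U_k=|\mathcal U_k|$ and $\omega_j=\mathbb P(U_k=j)$. At density $\rho=j/N$, a uniform instruction raises or lowers the count with respective probabilities
$$\lambda_j^+=(1-\rho)\Phi(\rho),\qquad\lambda_j^-=\rho(1-\Phi(\rho)),\qquad\Phi(\rho)=\frac{1+20(3\rho^2-2\rho^3)}{22}.$$
Let $\nu$ be the probability vector with $\nu_j\lambda_j^+=\nu_{j+1}\lambda_{j+1}^-$. Both rates in this identity lie in $[1/(22N),1]$. Adjacent entries of $\nu$ therefore have ratio at most $\Lambda/2$.

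Let $U_k'$ be the count obtained by carrying out the instruction whether or not the epoch is regular. For $0\le j<N$,
$$\mathbb P(U_k'>j)-\mathbb P(U_{k-1}>j)=\alpha(\omega_j\lambda_j^+-\omega_{j+1}\lambda_{j+1}^-)+O(\alpha^2)(\omega_j+\omega_{j+1}).\tag{9}$$
By stationarity, the left side equals $\mathbb P(U_k'>j)-\mathbb P(U_k>j)$. These two events can differ only if $k$ is irregular, $U_{k-1}\le j+1$ and $U_k\ge j$.

In that case, let $t$ be the length of the run of irregular epochs ending at $k$, and put $i=U_{k-t-1}$. The run is finite by (8). The count changes by at most one in epoch $k-t$ and does not decrease during the run. Hence $i\le j+2$, and the $Y$'s of the run sum to at least $j-i-1$.

Condition on $\mathcal F_{k-t-1}$, apply Markov's inequality with (8), and sum over $t$. The left side of (9) is then at most
$$3\beta\sum_{i\le j+2}\omega_i\Lambda^{-(j-i-1)}=O(\beta\Lambda^5\nu_j\,\varrho)$$
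in absolute value, where $\varrho=\max_i\omega_i/\nu_i$. Dividing (9) by $\alpha\nu_j\lambda_j^+$ gives
$$\left|\frac{\omega_j}{\nu_j}-\frac{\omega_{j+1}}{\nu_{j+1}}\right|=O(\Lambda^{10}\alpha\varrho)=O(N^{-5}\varrho).$$
All the ratios $\omega_j/\nu_j$ thus equal $(1-o(1))\varrho$. Since both vectors sum to one,
$$\omega_j=(1+o(1))\nu_j\quad\text{uniformly in }j.\tag{10}$$

**Two Phases.** The identity $\Phi(1-\rho)=1-\Phi(\rho)$ gives $\nu_j=\nu_{N-j}$. Moreover,
$$\Phi(\rho)-\rho=\frac{(1-2\rho)(1-20\rho(1-\rho))}{22}<0\qquad\text{for }0.06\le\rho<\tfrac12.$$
So $\nu_{j+1}/\nu_j\le1+O(1/N)$ for $0.06\le j/N\le1/2$, and this ratio is bounded away from one from below for $0.06\le j/N\le1/16$. Therefore $\nu([N/16,15N/16])\le e^{-cN}$ for a constant $c\in(0,1)$.

Jumping over this band requires $Y_k\ge N/2$, which has probability at most $e^{-N}$. By (10) and a union bound,
$$\mathbb P\big(U_k<N/16\text{ for all }0\le k\le e^{cN/2}\big)\ge\tfrac12-o(1).$$

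Fix $0\le l\le e^{cN/2}$, and consider the blocks $(0,N]$ and $(l,l+N]$. With probability $1-o(1)$, no register is active in an epoch that meets them. Narrow hulls are independent across registers. So, with probability $1-o(1)$, at most $N/32$ positions of each block lie in $\mathcal H$.

With probability at least $1/2-o(1)$, each block therefore has at most $3N/32$ negative values of $y$. Negating all cells and exchanging the two constant-source clocks preserves the stationary law. This gives $\mathbb Ey_0=0$, and the same probability bound with the signs reversed. The two events are disjoint. By stationarity,
$$\mathbb P(y_0\ne y_l)=\frac1N\sum_{i=1}^N\mathbb P(y_i\ne y_{l+i})\le\frac3{16}+o(1)\le\frac14.$$
Finally, $cN/2\ge re^{-\sqrt{\log r}}$ by (4). ∎

## B Analysis of the Training Dynamics

Differentiating the loss, as in Chen et al. (2024), gives
$$\partial_t\log c_{\mathcal S}^2=\frac{4a}{C_D}\Big(g_{\mathcal S}-\sum_{\mathcal S'}p_{\mathcal S'}g_{\mathcal S'}\Big),\qquad g_{\mathcal S}=\mathbb E\,\frac{P_{\mathcal S}-\tau Q_{\mathcal S}}{\tau+\varepsilon},$$
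where
$$P_{\mathcal S}=\sum_lA_lK_{\mathcal S,l}\mathbf 1\{x_l=x_{L+1}\},\qquad Q_{\mathcal S}=\sum_lA_lK_{\mathcal S,l}.$$
The quantity $C_D$ is conserved. So Stage I selects $\mathcal S$ whenever $g_{\mathcal S}$ exceeds every other $g_{\mathcal S'}$ by a positive margin that is uniform in $p$.

We have $0\le P_{\mathcal S}\le\tau$ and $0\le Q_{\mathcal S}\le1$. For a $\theta$-accurate initialization, $(L-M)A_l\in[e^{-\theta},e^\theta]$. Also, $K_{\mathcal S,l}$ is within $2|\mathcal S|\theta$ of the indicator that the two histories agree on $\mathcal S$. Hence, uniformly in $p$,
$$g_{\mathcal S}=\mathbb E\,\frac{\hat\mu(x,X)-\hat\mu(x)\hat\mu(X)}{\hat\mu(x)+\varepsilon}+O\big((|\mathcal S|+1)\theta\big).\tag{11}$$
Here $\hat\mu$ is the empirical law of $(x_l,(x_{l-i})_{i\in\mathcal S})$ over $M<l\le L$, and $(x,X)$ is this tuple at $l=L+1$.

The fraction in (11) lies in $[-1,1]$. Suppose that its three empirical probabilities are within $\zeta$ of those of a law $\bar\mu$ with $\bar\mu(x)\ge\gamma$. Then the fraction equals
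$$\bar\mu(X\mid x)-\bar\mu(X)+O\big((\zeta+\varepsilon)/\gamma\big).\tag{12}$$
For $\zeta\le\gamma/2$ this follows by comparing the two quotients, and otherwise it follows from boundedness.

### B.1 Proof of Proposition 3.2

Given the tokens up to $l$, the tuple at $l'\ge l+M$ is within total variation $2^{-\lfloor(l'-l-M)/t_{\rm mix}\rfloor}$ of stationarity. Expanding the square therefore gives
$$\mathbb E\|\hat\mu-\mu\|_2^2=O\big((M+t_{\rm mix})/L\big).$$
The same bound holds for both marginals. The tuple at $L+1$ is within total variation $2^{-\lfloor(L-2M)/t_{\rm mix}\rfloor}$ of stationarity. By (3), (11) and (12),
$$|g_{\mathcal S}-\tilde I(\mathcal S)|=O\Big(D\theta+\gamma^{-1}\sqrt{(M+t_{\rm mix})/L}\Big).$$
This is at most $\Gamma/4$ when $C$ is large. ∎

### B.2 Proof of Theorem 3.3

**The Data.** Let $\xi_l\in\{\pm1\}^{60}$ be the chain of Theorem 3.1, built with $r-5$ in place of $r$. The last line of its proof still gives $\mathbb E[y_0y_l]\ge1/2$ for $l\le\exp(re^{-\sqrt{\log r}})$.

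Let $\kappa_l^1,\kappa_l^2,\kappa_l^3\in\{\pm1\}^{60}$ be independent uniform keys. Let $z,z'$ be the stationary sign processes with the following rules:

- $z_l=y_lz_{l-r}$ with probability $1/2$, and otherwise $z_l$ is a fresh fair sign;
- $z_l'=z_{l-r+1}'$ with probability $1/4$, and otherwise $z_l'$ is a fresh fair sign.

With coordinatewise products, the token is
$$x_l=\big(\xi_l\kappa_{l-1}^1\kappa_{l-2}^2\kappa_{l-3}^3,\ \kappa_l^1,\kappa_l^2,\kappa_l^3,\ z_l,z_l'\big).$$
Four consecutive tokens determine one value of $\xi$. So $x$ is the stationary chain of a fixed positive kernel, with $d=2^{242}$ and at most $4\cdot37+3+2=153$ parents.

**Local Laws.** Condition on the whole process $\xi$. In any three distinct tokens, the first four components are jointly uniform and independent of $(z,z')$. Indeed, each first component contains a key that appears nowhere else in those tokens.

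Every token is therefore uniform. For $1\le i\le M$, the pair $(x_l,x_{l-i})$ has probability mass function
$$d^{-2}\times\begin{cases}1+\frac12y_lz_lz_{l-i},&i=r,\\ 1+\frac14z_l'z_{l-i}',&i=r-1,\\ 1,&\text{otherwise.}\end{cases}\tag{13}$$
Three positions within distance $M$ include at most one pair at each of the lags $r$ and $r-1$. Their joint probabilities are thus at most $2d^{-3}$.

**The Information Set.** Average (13) over $\xi$ and use $\mathbb Ey_l=0$. By (3), $\tilde I(\{r-1\})=1/(16d)$. Every other singleton, and the empty set, has information zero. For $|\mathcal S|\ge2$, the bound on triples gives $\tilde I(\mathcal S)\le2d^{-2}$. This proves Part 1.

**The Gradient.** Given $\xi$, consider two tuples of at most three tokens, separated by at least $3+jr$ positions. Their key-dependent components are independent. Except with probability $6\cdot2^{-j}$, each $z$- or $z'$-chain leading to the later tuple is refreshed between them. Hence, for $|\mathcal S|\le2$ and $\bar\mu=\mathbb E[\hat\mu\mid\xi]$,
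$$\mathbb E\|\hat\mu-\bar\mu\|_2^2=O(r/L).$$
The same bound holds for the marginals.

Let $\bar y$ be the average of $y_l$ over $M<l\le L$. Substitute (13) into (11) and (12). Up to errors of size $O(\theta+d\sqrt{r/L})$, we obtain
$$g_{\{r\}}=\frac{\mathbb E[\bar y\,y_{L+1}]}{4d},\qquad g_{\{r-1\}}=\frac1{16d},\qquad g_{\{i\}}=0\quad(i\notin\{r-1,r\}).$$
Also, $g_\emptyset=0$.

For $|\mathcal S|\ge2$, choose a pair $\mathcal S'\subseteq\mathcal S$. Every factor of $K_{\mathcal S,l}$ lies in $[0,1]$, so
$$g_{\mathcal S}\le\mathbb E\,\frac{P_{\mathcal S'}}{\tau+\varepsilon}\le2d^{-2}+O\big(\theta+d\sqrt{r/L}\big).$$
These errors do not depend on $D$ or $p$. Choose $\theta$ and $C$ so that they are at most $1/(100d)$ whenever $L\ge Cr$.

In the range of Part 2, Theorem 3.1 gives $\mathbb E[\bar y\,y_{L+1}]\ge1/2$. Then $g_{\{r\}}$ exceeds every other $g_{\mathcal S}$ by at least $1/(32d)$, which proves Part 2.

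For $L\ge e^{Cr}$, the bound (2) gives $\mathbb E[\bar y\,y_{L+1}]=O(t_{\rm mix}/L)=o(1)$, after increasing $C$ if necessary. Now $g_{\{r-1\}}$ leads by at least $1/(32d)$, which proves Part 3. ∎

## C Proof of the Auxiliary Lemma

*Proof of Lemma A.1.* Fix $v_0$ with $\chi(v_0)=l$, and put $G_0=\chi^{-1}(E)\cap\mathrm{Ball}(v_0,5w)$. Write $\Sigma v=v_1+v_2+v_3$. Each move along a path lowers $\Sigma$ by 4 and has norm at most 4.

Suppose that $0<|v|\le B/4$ and that $N$ divides $\chi(v)$. Then $v_4=0$, and
$$|\chi(v)|/N=\big|B^3\,\Sigma v+(B^2+1)v_3+Bv_2\big|\ge B.$$
The inequality follows by considering the first nonzero number among $\Sigma v,v_3,v_2$. So $\chi$ maps the ball injectively onto a $B$-spaced set. Any $j$ specified points thus lie in $G_0$ with probability at most $\epsilon^j$.

**Islands.** Put $\ell_0=1$, $b_k=10^5\,2^k\ell_k$ and $\ell_{k+1}=4b_k$. Let $G_{k+1}$ consist of the points of $G_k$ that have another point of $G_k$ at a distance in $(\ell_k,b_k]$. The set $J_k=G_k\setminus G_{k+1}$ splits into *islands* of diameter at most $\ell_k$, at mutual distances greater than $b_k$.

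By induction, a point of $G_k$ has a witness consisting of $2^k$ distinct points of $G_0$ within distance $\sum_{j<k}b_j\le\ell_k/2$. Indeed, the two witnesses joined at the next level have roots more than $\ell_k$ apart, so they are disjoint.

The number $n_k$ of possible witnesses of a given point satisfies $n_{k+1}\le(3b_k)^4n_k^2$. Since $\sum_k2^{-k}\log b_k<\infty$, there is an absolute constant $C_0$ with
$$\mathbb P(v\in G_k)\le(C_0\epsilon)^{2^k}.\tag{14}$$

Let $V_k$ be the $40\ell_k$-neighborhood of $J_k$. A subscript $<k$ denotes the union over levels below $k$. We claim that
$$\text{a path of }t\text{ terms has at most }(t+\ell_k)/100\text{ terms within distance 4 of }V_{<k}.\tag{15}$$
Because $\Sigma$ decreases, the path has at most $68\ell_j$ terms within $44\ell_j$ of any one level-$j$ island. It visits at most $1+5t/b_j$ such neighborhoods. Summing $68\ell_j(1+5t/b_j)$ over $j<k$ proves (15).

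**Erosion.** We show by induction that $[J_{<k}]\subseteq V_{<k}$. Assume this for $k$, and put $Z=[J_{<k+1}]\setminus[J_{<k}]$.

For a point of $Z\setminus J_k$, two groups meet $[J_{<k+1}]$ and at most one meets $[J_{<k}]$. It therefore has a predecessor in $Z$. If it is more than 4 from $V_{<k}$, it has such predecessors in two groups.

Suppose that $Z\not\subseteq V_k$, and choose $v\in Z\setminus V_k$ with $\Sigma v$ minimal. For each $i\in[3]$, follow a path in $Z$ from $v$ until it reaches $J_k$, avoiding group $i$ whenever possible. Let $t_i$ be its number of moves.

By minimality, all terms after $v$ lie in $V_k$. The neighborhoods of distinct islands are more than 8 apart, so all three paths end in the same island. Fix $u$ in that island, and put $t=(\Sigma v-\Sigma u)/4$. Then $t_i\le t+\ell_k$.

A move outside group $i$ lowers coordinate $i$ by at most 1, and any move lowers it by at most 4. By (15),
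$$v_i-u_i\le\ell_k+t_i+\frac{3(t_i+\ell_k)}{100}\le1.03\,t+2.06\,\ell_k.$$
Summing over $i$ gives $4t\le3.09\,t+6.18\,\ell_k$. Hence $t_i\le8\ell_k$, and $v$ is within $32\ell_k$ of $J_k$. This contradicts $v\notin V_k$ and completes the induction.

The set $G_0$ is finite, so $[G_0]\subseteq\bigcup_kV_k$. By (14),
$$\mathbb P(l\in\mathcal H)\le\sum_k(81\ell_k)^4(C_0\epsilon)^{2^k}\le\delta$$
when $\epsilon$ is small.

**Faults.** Let $k$ be the largest index with $\ell_k\le w$. Since $\log_2\ell_k=k^2/2+O(k)$, we have $k\ge1.6\sqrt{\log B}$ for large $B$. For small $\epsilon$, (14) gives
$$\mathbb P(G_k\ne\emptyset)\le B^4e^{-2^k}\le f(B).$$
It remains to show that $l$ is not a fault when $G_k=\emptyset$.

Within distance $4w$ of $v_0$, every point of $\chi^{-1}(\mathcal H)$ lies in $[G_0]\subseteq V_{<k}$. By (15), a path of $w$ terms from $l$ has at most $w/50$ exposed terms.

Now suppose that two groups of $l$ meet $\mathcal H$. Then $v_0\in[G_0]$. Let $Z'$ be the set of points reached from $v_0$ by paths inside $[G_0]$. By (15), such a path has at most $\ell_k/99$ terms, so $Z'\subseteq\mathrm{Ball}(v_0,w)$. Induction on $\Sigma$ gives $Z'\subseteq[G_0\cap Z']$. Therefore $v_0\in[G_0\cap\mathrm{Ball}(v_0,w)]$, which means that $l\in\mathcal H$. Neither kind of fault occurs. ∎
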